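# Sharp Thresholds for the Pareto $\hat k$ Diagnostic

Claude

*Autonomous unpublished manuscript*

## Abstract

An importance sampler is commonly trusted when the Pareto shape estimate $\hat k$, fitted to the $3\sqrt S$ largest of $S$ ratios, is below $0.7$. We ask for the largest threshold that carries a guarantee, and find it for Gaussian proposals. Consider all smooth targets that are at least as strongly log-concave as the proposal, in all dimensions. Uniformly over this class, the test $\hat k\le c$ asymptotically validates the usual normal interval for the unsmoothed estimate if and only if $c\le 1/\sqrt2=0.707\ldots$. If the target may have only a fraction $1-\lambda$ of the proposal's curvature, the threshold falls linearly to $1/2$ at $\lambda=1/2$, and beyond that no positive threshold works. If only consistency is wanted, the threshold at $\lambda=0$ is $\sqrt2$. The results concern the fitting algorithm used in practice. They rest on a dimension-free inequality that limits how heavy the unobserved tail can be, given the observed one.

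## 1. Introduction

Importance sampling estimates $I=\mathrm E_p(h)$ from independent draws $\theta_1,\dots,\theta_S$ of a proposal $g$. With ratios $r_s=p(\theta_s)/g(\theta_s)$ and normalized weights $\tilde w_s=r_s/\sum_{s'}r_{s'}$, the estimate, its Monte Carlo standard error and the effective sample size are

$$
\hat I=\sum_s\tilde w_sh(\theta_s),\qquad 
\mathrm{MCSE}=\Big(\sum_s\tilde w_s^2\,(h(\theta_s)-\hat I)^2\Big)^{1/2},\qquad 
\mathrm{ESS}=\frac1{\sum_s\tilde w_s^2}. \tag{1}
$$

For a fixed problem with finite variance, the interval $\hat I\pm z\,\mathrm{MCSE}$ is eventually valid (Geweke, 1989). In high dimensions the sample size needed for this can be out of reach, so the user needs to know whether the sample in hand is large enough.

Vehtari et al. (2024) address this with the statistic $\hat k$, the shape of a generalized Pareto distribution fitted to the $M\approx3\sqrt S$ largest ratios. They use the fit to smooth the weights, and they also propose $\hat k$ as a diagnostic for Monte Carlo estimates in general. Their threshold of $0.7$ is supported by experiments and by a bias–variance calculation for smoothed, exactly Pareto weights. It remains the standard rule (Vehtari and Bockting, 2026). Their convergence theorem treats a fixed problem with known tail parameters, so it does not say what passing the test guarantees.

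The difficulty is that the fit sees the ratios at tail probability about $S^{-1/2}$, while the normal approximation depends on their behavior at tail probability $S^{-1}$. Any guarantee must connect these two levels. In this paper, we

- determine exactly which thresholds validate the standard error, uniformly over dimensions, for Gaussian proposals and targets with bounded curvature;
- determine the critical threshold for consistency;
- prove that the excess of the local Pareto shape over a curvature bound decays at least as fast as $(\log(1/q))^{-1/2}$ at tail probability $q$;
- show that above the threshold there are problems that pass the test while their intervals miss arbitrarily more often than the nominal rate.

Our results concern $\hat k$ as a diagnostic for the unsmoothed estimate (1). We make no claim about the error of the Pareto smoothed estimate.

## 2. Asking a Diagnostic for a Guarantee

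### 2.1 The Diagnostic

We allow any tail length with $\log M/\log S\to\mu\in(0,1)$, and write

$$\rho=(1-\mu)^{-1/2}.$$

The standard rule $M=\lfloor\min(0.2S,3\sqrt S)\rfloor$ has $\rho=\sqrt2$. Algorithm 1 is the fit of Zhang and Stephens (2009) with the regularization of Vehtari et al. (2024). We divide the excesses by the cutpoint, which does not change $\hat k$.

> **Algorithm 1: Computing $\hat k$ from the ordered ratios $r_{1:S}\le\dots\le r_{S:S}$.**
>
> 1. Set $\hat u=r_{S-M:S}$ and $X_i=r_{S-M+i:S}/\hat u-1$ for $i=1,\dots,M$. Let $\bar X$ be their mean and $X^*=X_{\lfloor M/4+1/2\rfloor}$.
> 2. With $m=20+\lfloor\sqrt M\rfloor$, form the grid $b_j=-\dfrac1{X_M}+\dfrac{\sqrt{m/(j-1/2)}-1}{3X^*}$, $j=1,\dots,m$.
> 3. Let $\xi(b)=\frac1M\sum_i\log(1+bX_i)$ and $\ell(b)=\log(b/\xi(b))-\xi(b)$, with $\ell(0)=-\log\bar X$.
> 4. Let $\hat b$ be the average of the $b_j$ with weights proportional to $e^{M\ell(b_j)}$.
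> 5. Return $\hat k=(M\xi(\hat b)+5)/(M+10)$.

The constant $20$ plays no role, and $\hat k$ may be defined arbitrarily when $X^*=0$.

### 2.2 Gaussian Proposals and Curvature Bounds

Let $g=\mathrm N(\theta_0,\Sigma)$ on $\mathbb R^D$, and write $f(x)=\log r(\theta_0+\Sigma^{1/2}x)$. For $\lambda,\beta\ge0$, let $\mathcal P(\lambda,\beta)$ be the set of all pairs $(p,g)$, in all dimensions, for which

$$
f(x)-\tfrac\lambda2|x|^2\ \text{ is concave},\qquad f(x)+\tfrac\beta2|x|^2\ \text{ is convex}. \tag{2}
$$

For a twice differentiable target this says

$$(1-\lambda)\Sigma^{-1}\preceq-\nabla^2\log p\preceq(1+\beta)\Sigma^{-1}.$$

Nothing is assumed about the location of the target or about independence of its coordinates. For example, take a logistic regression posterior with prior covariance $\Sigma_0$. Any Gaussian proposal with $\Sigma\succeq(1-\lambda)\Sigma_0$ satisfies (2), with $\beta$ determined by the design and the two covariances.

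When $\lambda<1/2$, every problem in the class has ratios of finite variance, but that variance is unbounded over the class. This is the pre-asymptotic situation for which $\hat k$ is intended.

### 2.3 What It Means to Certify

Write $\bar\Phi$ for the standard normal tail function. Suprema below are over $(p,g)\in\mathcal P(\lambda,\beta)$ and measurable $h$ with $|h|\le1$.

**Definition.** A threshold $c$ *certifies the standard error* at curvature $\lambda$ if, for all $\beta<\infty$ and $z,\eta>0$,

$$
\limsup_{S\to\infty}\ \sup\ \Pr\Big(\hat k\le c,\ \ |\hat I-I|>z\,\mathrm{MCSE}+\frac{\eta}{\sqrt{\mathrm{ESS}}}\Big)\le2\bar\Phi(z). \tag{3}
$$

It *certifies consistency* if $\sup\Pr(\hat k\le c,\ |\hat I-I|>\eta)\to0$ for all $\beta<\infty$ and $\eta>0$.

The supremum comes before the limit, so the problem may be chosen adversarially for each $S$. The arbitrarily small allowance $\eta$ in (3) is there for nearly constant $h$, such as the indicator of an event of probability $1/S$. For such $h$ even exact sampling has no normal approximation.

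**Example 1.** Let $g=\mathrm N(0,I_D)$ and $p=\mathrm N(\delta\mathbf 1,I_D)$, so that $\log r$ is normal with variance $\sigma^2=D\delta^2$. Informally, near tail probability $q$ the ratios look Pareto with shape $\sigma/\sqrt{2\log(1/q)}$. The shape at $q=S^{-1/2}$ is therefore $\sqrt2$ times the shape at $q=S^{-1}$. The normal approximation should fail when the latter passes $1/2$, which is when $\hat k$ passes $1/\sqrt2$. We will show that this is correct, and that no problem with $\lambda=0$ is worse.

## 3. Sharp Thresholds for $\hat k$

### 3.1 The Standard Error Is Reliable up to $1/\sqrt2$

**Theorem 1.** *Let $\lambda\ge0$ and $c>0$. The threshold $c$ certifies the standard error at curvature $\lambda$ if and only if*

$$
\lambda\le\tfrac12\quad\text{and}\quad c\le\lambda+\rho\,\big(\tfrac12-\lambda\big). \tag{4}
$$

*Moreover:*

*(a) Suppose (4) holds. Take any sequence of problems in $\mathcal P(\lambda,\beta)$ with $\liminf\Pr(\hat k\le c)>0$, and indicators $h$ with $I$ bounded away from $0$ and $1$. Then $(\hat I-I)/\mathrm{MCSE}$ converges in distribution to $\mathrm N(0,1)$.*

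*(b) Suppose (4) fails. For some $\beta$ there are one-dimensional problems in $\mathcal P(\lambda,\beta)$, and indicators $h$ with $I=1/2$, for which $\Pr(\hat k\le c)\to1$ and the following holds. For every $N$ there are $z,\eta>0$ such that the probability in (3) eventually exceeds $N\cdot2\bar\Phi(z)$.*

### 3.2 Consistency Survives Beyond $\hat k=1$

A fitted shape above $1$ describes a distribution with no mean, and is usually read as invalidating the estimate. Under (2), a range of such values still certifies consistency.

**Theorem 2.** *Let $0\le\lambda<1$. The threshold $c$ certifies consistency if $c<\lambda+\rho(1-\lambda)$, and does not if $c>\lambda+\rho(1-\lambda)$.*

| Curvature bound | Threshold for the standard error | Threshold for consistency |
|---|---|---|
| $\lambda=0$ | $1/\sqrt2\approx0.707$ | $\sqrt2\approx1.414$ |
| $\lambda=1/4$ | $\approx0.604$ | $\approx1.311$ |
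| $\lambda=1/2$ | $1/2$ | $\approx1.207$ |
| $1/2<\lambda<1$ | no positive value | $\sqrt2-(\sqrt2-1)\lambda$ |

*Table 1: Sharp thresholds for the standard tail length.*

The positive parts of both theorems are proved in Appendix C, using Section 4. The negative parts follow from Section 5.

## 4. The Tail of the Ratios in Any Dimension

The usual justification for a Pareto fit (Pickands, 1975) concerns the far tail of one fixed distribution. We need statements that are uniform over $\mathcal P(\lambda,\beta)$. The first three results below are proved in Appendix A, and the fourth in Appendix B.

### 4.1 A Local Pareto Shape

In Sections 4.1 and 4.2 we take $\lambda>0$. Let $Z$ be standard normal on $\mathbb R^D$, and let $\bar F(t)=\Pr(f(Z)>t)$. This function can be irregular. We regularize it by multiplying the ratio by an independent Pareto variable of shape $\lambda$. With $\mathcal E$ standard exponential, put

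$$Y=f(Z)+\lambda\mathcal E,\qquad H(t)=-\log\Pr(Y>t).$$

**Lemma 3.** *The function $H$ is finite and convex. Its right derivative $a$ satisfies*

$$\bar F(t)=e^{-H(t)}\,(1-\lambda a(t)). \tag{5}$$

Since $H(-\infty)=0$, we have $a>0$ wherever $H>0$. There we define the *local shape* $k(t)=1/a(t)$. It is nonincreasing and at least $\lambda$.

### 4.2 The Local Shape Decays, but Not Abruptly

The first proposition connects the observed tail with the unobserved one. It uses only the upper curvature bound in an essential way.

**Proposition 4.** *There is a universal constant $C$ such that, whenever $t_0\le t_1$ and $H(t_0)\ge C$,*

$$k(t_1)-\lambda\ \le\ \big(k(t_0)-\lambda\big)\sqrt{\frac{H(t_0)}{H(t_1)}}+\frac{C\,k(t_0)}{H(t_0)^{1/4}}.$$

The second uses the lower curvature bound. It shows that the local shape is nearly constant over the range seen by the fit.

**Proposition 5.** *Consider a sequence of problems satisfying (2) with the same $\beta$, and levels $t\le t'$ depending on the problem. Suppose $H(t)\to\infty$, while $a(t)$ and $H(t')-H(t)$ stay bounded. Then $a(t')/a(t)\to1$.*

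### 4.3 $\hat k$ Estimates the Local Shape

The next result does not assume (2).

**Proposition 6.** *Let the tail function $\bar F$ of $\log r$ depend on $S$. Suppose there are levels $t_S,t_S'$, numbers $k_S\to k\in(0,\infty]$ and constants $A,\delta>0$ such that, with $F_S^*(y)=(S/M)\bar F(t_S+k_Sy)$,*

*(i) $F^*_S(y)\to Ae^{-y}$ for every real $y$, and $\int_0^\infty F_S^*(y)\,dy\to A$;*

*(ii) $S\bar F(t_S')\le MS^{-\delta}$ eventually, and $S\bar F(t'_S+\delta\log S)\to\infty$.*

*Then $\Pr(\hat k\le c)\to0$ for every $c<k$. Suppose also that $k<\infty$, $A=1$, and*

*(iii) $\log r$ has a density, which is $O(M/S)$ uniformly on $[t_S-1,t_S+2]$.*

*Then $\hat k\to k$ in probability.*

## 5. Examples That Attain the Thresholds

Let $g=\mathrm N(0,1)$ and $n=2\log(S/M)$. We take $f(x)=n\phi(x/\sqrt n)+\text{constant}$ for a fixed function $\phi$, so $f$ has the same curvature bounds as $\phi$. On the scale $y=x/\sqrt n$, tail probability $M/S$ corresponds to $|y|=1$, and the extremes of the sample lie at $|y|=\rho$.

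**Example 2 (a normal target).** For $0\le\lambda<1$ and $\kappa>\lambda$, let

$$\phi(y)=\lambda y^2/2+(\kappa-\lambda)y.$$

The target is normal with mean $\sqrt n\,(\kappa-\lambda)/(1-\lambda)$ and variance $1/(1-\lambda)$, and the problem is in $\mathcal P(\lambda,0)$. Put $k_*=\lambda+(\kappa-\lambda)/\rho$. For $\lambda=0$ the ratios are those of Example 1 with $D\delta^2=\kappa^2n$.

**Example 3 (one tail hides the other).** Let $0<\kappa<1/2<\lambda<1$, and fix a sufficiently small $\epsilon>0$. Define a continuously differentiable $\phi$ by

$$\phi(y)=\lambda y^2/2-\epsilon y\ \text{ for }y\ge-1+\epsilon,\qquad \phi'(y)=-\kappa\ \text{ for }y\le-1,$$

with $\phi'$ linear in between. The problem is in $\mathcal P(\lambda,1/\epsilon)$. Nearly all of the $M$ largest ratios come from the left tail, but the very largest come from the right. Put $k_*=\lambda-\epsilon/\rho$.

**Proposition 7.** *In both examples $\hat k\to\kappa$ in probability. Suppose also that $k_*\in(1/2,1)$, and that $\lambda\le1/2$ in Example 2. Let $h$ indicate the half-line above the target's median. Then $\sqrt{\mathrm{ESS}}\cdot\mathrm{MCSE}\to1/2$ in probability, and $(\hat I-I)/\mathrm{MCSE}$ converges in distribution to a variable $T$ with*

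$$\limsup_{z\to\infty}\ \Pr(T<-z)/\bar\Phi(z)=\infty. \tag{6}$$

The proof is in Appendix D.

*Proof of the negative parts of Theorems 1 and 2.* Suppose (4) fails. If $\lambda\le1/2$, use Example 2 with $\kappa<c$ slightly above $\lambda+\rho(1/2-\lambda)$. If $\lambda>1/2$, we may assume $\lambda<1$ because the classes are nested, and we use Example 3 with $\kappa<c$. In both cases $\Pr(\hat k\le c)\to1$.

Given $N$, use (6) to choose $z$, and then $\eta$, so that $\Pr(T<-z-3\eta)>2N\bar\Phi(z)$. The portmanteau theorem gives Theorem 1(b), and hence the necessity of (4).

For Theorem 2, use Example 2 with $\lambda+\rho(1-\lambda)<\kappa<c$. Then $y_*=(\kappa-\lambda)/(1-\lambda)>\rho$. Let $h$ indicate $\{x>\sqrt n(\rho+y_*)/2\}$. We have $I\to1$, while with probability tending to one $\hat k\le c$ and $\hat I=0$. ∎

## 6. Discussion

For a Gaussian proposal with $\lambda=0$ and the standard tail length, the diagnostic has the following large-sample reading.

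- If $\hat k\le1/\sqrt2$, the unsmoothed estimate and its standard error can be trusted.
- If $1/\sqrt2<\hat k<\sqrt2$, the estimate is consistent, but normal intervals can be too short.
- If $\hat k>\sqrt2$, the sample may have missed the target entirely.

The factor $\sqrt2$ comes from the square root in the rule for $M$, so changing that rule changes the threshold. The empirical value $0.7$ was reached by a different argument, and we do not claim that our theorem explains the experiments behind it.

The guarantees have limits. They are asymptotic, and since the error in Proposition 4 is a negative power of $\log S$, the approach to the limit may be slow. We treat independent draws and bounded $h$. The bound $\lambda$ must come from the model, since Example 3 shows that a small $\hat k$ cannot replace it. We have not decided the boundary value of $c$ in Theorem 2.

### 6.1 Other Diagnostics and Sample Size Results

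Koopman, Shephard and Creal (2009) used generalized Pareto fits to test whether the ratios of a fixed problem have finite variance, which gives the threshold $1/2$. Chatterjee and Diaconis (2018) related the required sample size to the Kullback–Leibler divergence and showed that the empirical variance is an unsafe stopping rule. Beh et al. (2026) give a necessary and sufficient condition for consistency. These sample size conditions involve the law of the ratios under the target, which the user does not observe. Brown (2026) shows that output-based diagnostics for the independence sampler can be fooled when the target is unrestricted. We know of no earlier uniform guarantee, or sharp threshold, for $\hat k$.

### 6.2 Sums of Random Exponentials

The transition from normal to stable fluctuations in Example 1 is that of the random energy model (Bovier, Kurkova and Löwe, 2002). Extensions include Ben Arous, Bogachev and Molchanov (2005) and Kabluchko (2011), and Suárez, Silbey and Oppenheim (2012) discuss it for free energy estimation. These works locate the transition within specified families. Theorem 1 detects it from the sample, over a nonparametric class with dependent coordinates.

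The variable $T$ in Proposition 7 is a self-normalized stable limit of the kind found by Logan et al. (1973), whose tails were studied by Shao (1997). Using a shape that depends on the level is the penultimate approximation of Fisher and Tippett (1928). For Bayesian Pareto fits to a fixed distribution, see Dombry, Padoan and Rizzelli (2023).

### 6.3 Gaussian Inequalities

The first step in the proof of Proposition 4 adapts an argument of Chen (2023), whose theorem contains the case $\lambda=0$ of that step. Fernández-Unzueta, Melbourne and Palafox-Castillo (2025) give related comparisons of Rényi divergences. Proposition 5 rests on the improvement of Markov's inequality due to Eldan and Lee (2018), in the sharp form of Lehec (2016).

## Appendix A. Proofs for the Local Shape

We use three published results. Here $Z$ is a standard normal vector of any dimension.

1. **Prékopa (1973).** Marginals of log-concave functions are log-concave.

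2. **The variational formula** of Boué and Dupuis (1998) and Borell (2000), in the form of Hariya and Watanabe (2022, Proposition 3.1). If $\psi(Z)$ and $e^{\psi(Z)}$ are integrable, then
$$\log\mathrm E e^{\psi(Z)}=\sup_v\big\{\mathrm E\psi(W^v)-\tfrac12\|v\|^2\big\}.$$
Here $W$ is a Brownian motion, $W^v=W_1+\int_0^1v_t\,dt$, and the supremum is over progressively measurable $v$ with $\|v\|^2=\mathrm E\int_0^1|v_t|^2dt<\infty$.

3. **Lehec (2016, Theorem 3).** If $\psi$ is smooth, $\nabla^2\psi\succeq-\beta I$ and $\mathrm Ee^{\psi(Z)}=1$, then for a universal $C$ and all $s>0$,
$$\Pr(\psi(Z)>s)\le C\max(1,\beta)\,e^{-s}/\sqrt s. \tag{7}$$

A function with two-sided curvature bounds is a uniform limit of its mollifications, which obey the same bounds. So (7) applies to it as well.

**Proof of Lemma 3.** Conditioning on $Z$ gives

$$e^{-H(t)}=\mathrm E\min\{1,e^{(f(Z)-t)/\lambda}\}=(2\pi)^{-D/2}\int\exp\min\Big\{-\frac{|x|^2}2,\ \frac{f(x)-t}\lambda-\frac{|x|^2}2\Big\}dx .$$

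By (2), the exponent is a minimum of two functions that are jointly concave in $(x,t)$. Prékopa's theorem shows that $H$ is convex. Differentiating the middle expression from the right gives

$$a(t)e^{-H(t)}=\lambda^{-1}\,\mathrm E\big[e^{(f(Z)-t)/\lambda};f(Z)\le t\big]=\lambda^{-1}\big(e^{-H(t)}-\bar F(t)\big),$$

which is (5). ∎

Half the squared norm of a standard normal vector in $\mathbb R^2$ is standard exponential. We may therefore write $Y=\tilde f(\tilde Z)$, where $\tilde Z$ is standard normal on $\mathbb R^{D+2}$ and $\tilde f(x,y)=f(x)+\lambda|y|^2/2$. The function $\tilde f$ also satisfies (2).

For $0<\alpha<1/\lambda$, let $K(\alpha)=\log\mathrm Ee^{\alpha Y}$, which is finite by (2). By Fubini's theorem,

$$e^{K(\alpha)}=\int_{\mathbb R}\alpha e^{\alpha t-H(t)}dt. \tag{8}$$

Let $P_\alpha$ be the law of $Y$ tilted by $e^{\alpha Y}$. Its relative entropy with respect to the original law is $J(\alpha)=\alpha K'(\alpha)-K(\alpha)$.

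**Proof of Proposition 4.**

*Step 1: $(1/\alpha-\lambda)^2J(\alpha)$ is nonincreasing in $\alpha$.* Put $\sigma=(1/\alpha-\lambda)^{-1}$, which increases with $\alpha$. The variational formula gives

$$\frac{K(\alpha)}\alpha=\sup_v\Big\{\mathrm E\Big[\tilde f(W^v)-\frac\lambda2|W^v|^2\Big]+\frac\lambda2\Big(\mathrm E|W^v|^2-\|v\|^2\Big)-\frac{\|v\|^2}{2\sigma}\Big\}.$$

All terms are finite, since $\tilde f$ grows at most quadratically. The first is concave in $v$ by (2). The second is concave because its quadratic part, $\mathrm E|\int v|^2-\|v\|^2$, is nonpositive by Cauchy–Schwarz. The third is jointly concave in $(v,\sigma)$. The supremum is therefore concave in $\sigma$. Its derivative in $\sigma$ is $(1/\alpha-\lambda)^2J(\alpha)$, which proves the claim.

*Step 2: comparing $J$ with $H$.* Write $H_i=H(t_i)$, $a_i=a(t_i)$ and $\epsilon=H_0^{-1/4}$, which is small when $C$ is large. Under $P_\alpha$, let $Y'=Y-\mathcal E'/\alpha$ with $\mathcal E'$ an independent standard exponential. Then $Y'$ has density $\alpha e^{\alpha t-H(t)-K(\alpha)}$.

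Take $\alpha_0=(1-\epsilon)a_0$. On $[t_0,\infty)$ the log density of $Y'$ has slope at most $-\epsilon a_0$, so $\mathrm E_{\alpha_0}Y'\le t_0+1/(\epsilon a_0)$. We also have $K'(\alpha_0)=\mathrm E_{\alpha_0}Y'+1/\alpha_0$, and Markov's inequality gives $K(\alpha_0)\ge\alpha_0t_0-H_0$. Hence

$$J(\alpha_0)\le H_0+1/\epsilon .$$

Take $\alpha_1=(1+\epsilon)a_1$, and suppose that $\alpha_1<1/\lambda$. On $(-\infty,t_1]$ the log density of $Y'$ has slope at least $\epsilon a_1$. For $s=t_1-\sqrt{H_0}/a_1$ it follows that

$$P_{\alpha_1}(Y\le s)\le P_{\alpha_1}(Y'\le s)\le e^{-1/\epsilon}.$$

Convexity gives $H(s)\ge H_1-\sqrt{H_0}$. Relative entropy decreases when we retain only the event $\{Y>s\}$, so

$$J(\alpha_1)\ge(1-e^{-1/\epsilon})(H_1-\sqrt{H_0})-\log2 .$$

Since $\alpha_0<\alpha_1$, Step 1 now gives

$$\frac{k(t_1)}{1+\epsilon}-\lambda\le\Big(\frac{k(t_0)}{1-\epsilon}-\lambda\Big)(1+O(\epsilon))\sqrt{H_0/H_1},$$

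with a universal implied constant. If $\alpha_1\ge1/\lambda$, the left side is nonpositive and the inequality holds trivially. The proposition follows because $\lambda\le k(t_1)\le k(t_0)$. ∎

**Proof of Proposition 5.** Write $a=a(t)$, and let $H(t')-H(t)\le N$. Convexity gives $a(t'-t)\le N$. Suppose that $a(t')\ge(1+2\epsilon)a$ along a subsequence, for a fixed $\epsilon>0$. Set $\alpha=(1+\epsilon)a<1/\lambda$ and

$$\chi(v)=\alpha(v-t)-H(v)+H(t).$$

By convexity, $\chi(v)\le\epsilon a\,(v-t)$ for all $v$. Beyond $t'$ the slope of $\chi$ is at most $-\epsilon a$. Together these give $\chi(v)\le\epsilon N-\epsilon a|v-t'|$. By (8), the quantity $\Delta=K(\alpha)-\alpha t+H(t)$ satisfies

$$e^\Delta=\int\alpha e^{\chi(v)}dv\le2(1+\epsilon)e^{\epsilon N}/\epsilon .$$

Thus $s=\alpha t-K(\alpha)=H(t)-\Delta\to\infty$. But (7), applied to $\psi=\alpha\tilde f-K(\alpha)$, gives

$$e^{-H(t)}\le C\max(1,\alpha\beta)\,e^{-H(t)+\Delta}/\sqrt s .$$

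This forces $s$ to be bounded, a contradiction. ∎

## Appendix B. Proof of Proposition 6

Limits of random quantities are in probability. "With high probability" means with probability tending to one.

**The empirical tail.** Let $\hat F(y)$ be the number of draws with $\log r_s>t_S+k_Sy$, divided by $M$. It has mean $F_S^*(y)$ and variance at most $F_S^*(y)/M$. By (i), $\mathrm E|\hat F(y)-Ae^{-y}|\to0$ for every $y$. The convergence of the integral in (i) extends this to

$$\mathrm E\int_{y_0}^\infty|\hat F(y)-Ae^{-y}|\,dy\to0\qquad\text{for every }y_0 .$$

In particular $\hat y=(\log\hat u-t_S)/k_S\to\log A$. The variables $\Lambda_i=\log(1+X_i)/k_S$ have empirical tail function $\hat F(\hat y+y)$ for $y\ge0$. It follows that

$$\frac1M\sum_i\psi(\Lambda_i)\to\mathrm E\psi(\mathcal E)\ \text{ uniformly over 1-Lipschitz }\psi,\qquad \frac{\log(1+X^*)}{k_S}\to\log\frac43. \tag{9}$$

By (ii), with high probability at most $MS^{-\delta/2}$ log ratios exceed $t'_S$, while the largest exceeds $t_S'+\delta\log S$. Since $X_i/X_M\le r_{S-M+i:S}/r_{S:S}$, we get $\bar X/X_M\le2S^{-\delta/2}$ and $X^*/X_M\to0$. The points $b_jX^*$ therefore become dense in every compact subset of $(0,\infty)$. They always lie in $[-1,\sqrt m]$.

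**Small and negative grid points.** Every grid point satisfies $1+b_jX_M\ge1/(12m)$. If $b_j<0$, convexity of $x\mapsto-\log(1+b_jx)$ gives

$$0\le-\xi(b_j)\le(\bar X/X_M)\log(12m)\to0 .$$

Also $\xi(b_j)/b_j\ge\bar X$, so $\ell(b_j)\le\ell(0)+o_p(1)$ uniformly over negative grid points.

For $0\le b\le b'$, the function $\xi$ is nonnegative and concave with $\xi(0)=0$, so $\ell(b)\le\log(b'/\xi(b'))$. Hence, uniformly in $b'>0$,

$$\max_{b_j\le b'}\ell(b_j)\le\log\big(b'/\xi(b')\big)+o_p(1). \tag{10}$$

**The lower bound when $k<\infty$.** Let $X=e^{k\mathcal E}-1$ and $\xi_\infty(b)=\mathrm E\log(1+bX)$. The map $v\mapsto\log(1+b(e^v-1))$ is $\max(1,b)$-Lipschitz on $[0,\infty)$. By (9), locally uniformly on $(0,\infty)$,

$$\xi(b)\to\xi_\infty(b),\qquad \ell(b)\to\ell_\infty(b)=\log(b/\xi_\infty(b))-\xi_\infty(b).$$

Let $q_{\xi,b}(x)=(b/\xi)(1+bx)^{-1-1/\xi}$ be the generalized Pareto density. Then $X$ has density $q_{k,1}$, and $\ell_\infty(b)-1=\mathrm E\log q_{\xi_\infty(b),b}(X)$. By Gibbs' inequality, $\ell_\infty$ has its unique maximum at $b=1$, where $\xi_\infty(1)=k$.

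As $b'\downarrow0$, we have $\log(b'/\xi_\infty(b'))\to-\log\mathrm EX$. This limit is $\log((1-k)/k)$ for $k<1$ and $-\infty$ otherwise. In either case it is below $\ell_\infty(1)=-k-\log k$.

Fix $\epsilon>0$. Use (10) below a small $b'$, and uniform convergence on $[b',1-\epsilon]$. Comparison with a grid point tending to $1$ shows that, for some $\gamma>0$, the points $b_j\le1-\epsilon$ have total weight at most $me^{-\gamma M}$ with high probability. Since $b_j\ge-1/X^*$ and $X^*$ has a positive limit, $\hat b\ge1-2\epsilon$ with high probability. As $\xi$ is increasing and $\xi_\infty$ is continuous, $\Pr(\hat k\le c)\to0$ for $c<k$.

**The lower bound when $k=\infty$.** For $v\ge0$ and $b=e^{-k_Sv}$,

$$\big|\log(1+bX_i)-k_S(\Lambda_i-v)_+\big|\le\log2 .$$

So (9) gives $\xi(e^{-k_Sv})/k_S\to e^{-v}$ uniformly in $v\ge0$. A grid point $b^\circ$ with $b^\circ X^*\to1$ therefore has

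$$\ell(b^\circ)/k_S\to-\log(4/3)-3/4>-1.1 .$$

Take $b'=e^{-2k_S}$, so that $\xi(b')\to\infty$. By (10), with high probability every $b_j\le b'$ has $\ell(b_j)\le-2k_S$. These points then have total weight at most $me^{-Mk_S/2}=o(b')$. Since $X^*\to\infty$, all grid points exceed $-1$. Thus $\hat b\ge b'/2$ with high probability, and $\xi(\hat b)\ge\xi(b')/2\to\infty$.

**The upper bound.** Assume $k<\infty$, $A=1$ and (iii). For $b\ge b'>0$,

$$\ell(b)=-\frac1M\sum_i\log(X_i+1/b)-\log\xi(b)\le\frac1M\sum_i\log_+(1/X_i)-\log\xi(b').$$

With high probability $|\log\hat u-t_S|\le1$. Given such a $\hat u$, the values $\log(1+X_i)$ are an ordered independent sample whose density is $O(1)$ on $[0,1]$. The last average is therefore $O_p(1)$. Also $\xi_\infty(b')\to\infty$ as $b'\to\infty$.

So, with probability as close to one as we wish, $\ell\le\ell_\infty(1)-1$ beyond some fixed $b'$. As before, the total weight outside $[1-\epsilon,1+\epsilon]$ is then exponentially small in $M$. Since $\max_j|b_j|=O_p(\sqrt m)$, we obtain $\hat b\to1$ and $\hat k\to k$. ∎

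## Appendix C. Proof of the Positive Parts of Theorems 1 and 2

Take any sequence of problems in $\mathcal P(\lambda,\beta)$ and functions $|h|\le1$, indexed by $S$. It suffices to show that every subsequence has a further subsequence on which the conclusion holds.

Define $H$, $a$ and $k(\cdot)$ with $\lambda_S=\max(\lambda,1/S)$ in place of $\lambda$, which covers the case $\lambda=0$. Put $L=\log S$, and define levels $\tau(x)$ and $t_S$ by

$$H(\tau(x))=xL,\qquad H(t_S)=\log(S/M).$$

Pass to a subsequence along which $k_S=k(t_S)$ converges in $[\lambda,\infty]$, as does $k(\tau(x))$ for every rational $x\in(0,1)$. Set

$$k_0=\lim_S k_S,\qquad k_1=\inf_{x}\ \lim_S k(\tau(x)).$$

These are the shape at the fitted level and the shape at the edge of the sample.

### C.1 A Heavy Edge Is Detected

**Lemma 8.** *If $k_1>\lambda$, then $\Pr(\hat k\le c)\to0$ for every $c<\lambda+\rho(k_1-\lambda)$.*

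*Proof.* We have $k_0\ge\lambda+\rho(k_1-\lambda)$. This is trivial if $k_0=\infty$. Otherwise, apply Proposition 4 to $t_S$ and $\tau(x)$, then let $S\to\infty$ and $x\uparrow1$. It remains to check (i) and (ii) of Proposition 6.

Since $k_0>0$, $a(t_S)$ is bounded. By Proposition 5 and monotonicity, $a(t)/a(t_S)\to1$ uniformly on $\{|H(t)-H(t_S)|\le N\}$ for each $N$. Hence

$$H(t_S+k_Sy)=\log(S/M)+y+o(1).$$

By (5), $F_S^*(y)\to Ae^{-y}$ with $A=1-\lambda/k_0>0$. Convexity of $H$ gives $F_S^*(y)\le e^{-y}$, so (i) holds.

For (ii), fix rationals $1-\mu<x<x'<1$ and a number $k'\in(\lambda,k_1)$. Put $t_S'=\tau(x)$. Eventually $k(\tau(x'))\ge k'$, and then

$$S\bar F(t_S')\le S^{1-x},\qquad \tau(x')-t_S'\ge k'(x'-x)L,\qquad S\bar F(\tau(x'))\ge S^{1-x'}(1-\lambda_S/k').$$

This gives (ii) for a small $\delta$. ∎

### C.2 A Light Edge Gives a Central Limit Theorem

**Lemma 9.** *Suppose $\lambda\le1/2$ and $k_1\le1/2$. Along a further subsequence, for some $\sigma\ge0$,*

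$$\sqrt{\mathrm{ESS}}\,(\hat I-I)\Rightarrow\mathrm N(0,\sigma^2),\qquad \sqrt{\mathrm{ESS}}\cdot\mathrm{MCSE}\to\sigma\ \text{ in probability}.$$

*If $|h-I|$ is bounded below by a positive constant, then $\sigma>0$.*

*Proof.* Let

$$V(t)=\mathrm E\min(r,e^t)^2=\int_{-\infty}^t2e^{2v}\bar F(v)\,dv,\qquad \omega(t)=\frac{e^{2t}\bar F(t)}{V(t)}.$$

By (5) and integration by parts,

$$V(t)=(1-2\lambda_S)\int_{-\infty}^t2e^{2v-H(v)}dv+2\lambda_Se^{2t-H(t)}\ \ge\ e^{2t-H(t)}. \tag{11}$$

We first show that, for each fixed $N$,

$$\sup\{\omega(t):H(t)\ge L-N\}\to0. \tag{12}$$

Since $k_1\le1/2$, we have $a\ge2-o(1)$ uniformly on $\{H\ge L-N'\}$ for every fixed $N'$. If $\lambda=1/2$, then (5) and (11) give $\omega\le1-a/2$, and (12) follows.

If $\lambda<1/2$, fix $j>0$, and let $H(t)\ge L-N$ and $v\in[t-j,t]$. Either $H(t)-H(v)\ge2j$, or $a\ge2-o(1)$ on $[v,t]$. In both cases $H(t)-H(v)\ge2(t-v)-o(1)$. The integral in (11) is therefore at least $(2j-o(1))e^{2t-H(t)}$. As $j$ is arbitrary, (12) follows.

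Choose $B$ so that $S\,\mathrm E\min(r/B,1)^2=1$, and fix $\delta\in(0,1]$. At $t=\log(\delta B)$ we have $e^{-2t}V(t)\le1/(\delta^2S)$, so (11) gives $H(t)\ge L-2\log(1/\delta)$. By (12),

$$S\Pr(r>\delta B)\le\omega(t)/\delta^2\to0. \tag{13}$$

Also $\omega^*=\sup_{t\ge\log B}\omega(t)\to0$. Since $(\log V)'=2\omega$ almost everywhere, $S\Pr(r>By)\le\omega^*y^{2\omega^*-2}$ for $y\ge1$. Integrating gives

$$(S/B)\,\mathrm E[r;r>B]\to0. \tag{14}$$

By (13), $(S/B^2)\,\mathrm E[r^2;r\le\delta B]\to1$. This quantity is at most $\delta S/B$, because $\mathrm Er=1$. As $\delta$ is arbitrary, $B/S\to0$.

For $|\psi|\le2$, put $U_s=r_s\psi(\theta_s)1\{r_s\le B\}/B$. By (13), the truncation affects no draw with high probability. We have $|U_s|\le2$, $S\,\mathrm EU_s^2\le4$, and $S\Pr(|U_s|>2\delta)\to0$ for every $\delta$. These facts give Lindeberg's condition. They also give $S\,\mathrm EU_s^4\to0$, so $\sum_sU_s^2-S\,\mathrm EU_1^2\to0$ in probability.

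Taking $\psi=1$ and using (14), we get $\sum_sr_s^2/B^2\to1$ and $\sum_sr_s=S+O_p(B)$.

Now take $\psi=h-I$. Then $S\,\mathrm EU_1\to0$ by (14). Along a subsequence $S\,\mathrm EU_1^2\to\sigma^2$, and

$$\sqrt{\mathrm{ESS}}\,(\hat I-I)=\frac{\sum_sr_s(h(\theta_s)-I)}{(\sum_sr_s^2)^{1/2}}\Rightarrow\mathrm N(0,\sigma^2).$$

In particular $\hat I-I=O_p(B/S)\to0$. Finally,

$$\sqrt{\mathrm{ESS}}\cdot\mathrm{MCSE}=\Big(\frac{\sum_sr_s^2(h(\theta_s)-\hat I)^2}{\sum_sr_s^2}\Big)^{1/2}.$$

Replacing $\hat I$ by $I$ changes this by at most $|\hat I-I|$, so it tends to $\sigma$. A constant lower bound on $|h-I|$ is also a lower bound on $\sigma$. ∎

### C.3 Conclusion

*Theorem 1.* Assume (4). If $k_1>1/2$, then $c<\lambda+\rho(k_1-\lambda)$, and Lemma 8 gives $\Pr(\hat k\le c)\to0$. If $k_1\le1/2$, Lemma 9 shows that the interval in (3) misses with limiting probability at most $2\bar\Phi(z)$. This proves (3). Under the hypotheses of part (a), only the second case can occur and $\sigma>0$, which proves (a). ∎

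*Theorem 2.* If $k_1\ge1$, Lemma 8 gives $\Pr(\hat k\le c)\to0$. If $k_1<1$, there are $x<1$ and $a_*>1$ such that eventually $a\ge a_*$ beyond $\tau=\tau(x)$. Markov's inequality gives

$$e^{\tau-H(\tau)}\le\mathrm Ee^Y=1/(1-\lambda_S).$$

Thus $B=e^\tau S^{(1-x)/2}$ is $o(S)$, and

$$\mathrm E(r-B)_+\le e^{\tau-H(\tau)}\int_{\log B}^\infty e^{-(a_*-1)(t-\tau)}dt\to0 .$$

Splitting $r=\min(r,B)+(r-B)_+$ gives

$$\mathrm E\Big|\frac1S\sum_sr_sh(\theta_s)-I\Big|\le\sqrt{B/S}+2\,\mathrm E(r-B)_+\to0 .$$

The same holds with $h=1$, so $\hat I-I\to0$ in probability. ∎

## Appendix D. Proof of Proposition 7

Write $\varphi$ for the standard normal density. Define $z_0,z_1$ by $\bar\Phi(z_0)=M/S$ and $\bar\Phi(z_1)=1/S$. Then $z_0/\sqrt n\to1$ and $z_1/\sqrt n\to\rho$. Under the substitution $x=z_i+v/z_i$,

$$\frac{\varphi(x)\,dx}{\bar\Phi(z_i)}=(1+o(1))\,e^{-v-v^2/(2z_i^2)}\,dv, \tag{15}$$

where the $o(1)$ does not depend on $v$.

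### D.1 The Limit of $\hat k$

On $[-1,1]$, $\phi$ has a unique maximizer. It is $1$ in Example 2. It is $-1$ in Example 3, because there $\phi$ decreases and then increases, and $\phi(-1)\ge\phi(-1+\epsilon)>\lambda/2-\epsilon=\phi(1)$.

For this subsection, reflect Example 3, so that the maximizer is $1$ and $\phi'(1)=\kappa$ in both examples. We apply Proposition 6 with $t_S=f(z_0)$ and $k_S=\kappa$.

Let $\mathcal N=\{|x/\sqrt n-1|\le\epsilon'\}$, with $\epsilon'$ so small that $\phi'\in[\kappa/2,2\kappa]$ on the corresponding range of $y$. With $x=z_0+v/z_0$, we have $f(x)-t_S\to\kappa v$, and $f(x)-t_S\le3\kappa v_+$ on $\mathcal N$. By (15), the contribution of $\mathcal N$ gives both limits in (i), with $A=1$.

Outside $\mathcal N$, the inequality $f(x)\ge t_S-O(1)$ forces $|x|\ge(1+\epsilon'')\sqrt n$ for some fixed $\epsilon''>0$. The probability of this is smaller than $M/S$ by a power of $S$. Since $|f(x)-t_S|=O(n+x^2)$, this region contributes $o(1)$ to both limits.

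For (ii), choose $1<y'<y''<\min(1+\epsilon',\rho)$ and put $t_S'=f(y'\sqrt n)$. On $\{\phi>\phi(y')\}$, $|y|$ is bounded below by a constant greater than $1$, which gives the first requirement. The difference $f(y''\sqrt n)-t_S'$ is a positive multiple of $n$, and $S\Pr(y''<Z/\sqrt n<1+\epsilon')\to\infty$. This gives the second.

For (iii), if $|t-t_S|\le2$, the equation $f(x)=t$ has at most two solutions. At each, $|f'(x)|$ is at least a constant times $\sqrt n$, and $\varphi(x)=O(\varphi(z_0))=O(\sqrt n\,M/S)$. The density of $f(Z)$ at $t$ is thus $O(M/S)$.

Hence $\hat k\to\kappa$.

### D.2 The Limit of the Error

We return to the original orientation, in which $k_*=\phi'(\rho)/\rho$. We claim that $\rho$ is the unique maximizer of

$$2\phi(y)-y^2/2\ \text{ over }|y|\le\rho,\qquad\text{and of}\qquad \phi(y)-y^2/2\ \text{ over }|y|\ge\rho. \tag{16}$$

In Example 2, the first function is concave with slope $\rho(2k_*-1)>0$ at $\rho$. The second is strictly concave with maximizer in $(0,\rho)$, and $\phi(\rho)>\phi(-\rho)$.

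In Example 3, the first function increases on $(-\infty,-1]$ and is convex on $[-1+\epsilon,\rho]$. It equals $\lambda-\frac12+O(\epsilon)$ on $[-1,-1+\epsilon]$ and $(\lambda-\frac12)\rho^2+O(\epsilon)$ at $\rho$. The second function is strictly concave with maximizer near $0$, and

$$\phi(\rho)-\phi(-\rho)=\lambda(\rho^2-1)/2-\kappa(\rho-1)+O(\epsilon)>0.$$

This proves (16). In both examples the target concentrates, on the $y$ scale, at a point of $(-\rho,\rho)$.

Put $B=r(z_1)$, so that $B/S\sim p(z_1)/z_1\to0$. Let $U_s=2r_s(h(\theta_s)-\frac12)/B$. These variables have mean zero and $|U_s|=r_s/B$.

Now let $\mathcal N=\{|x/\sqrt n-\rho|\le\epsilon'\}$. Choose $\epsilon'$ so small that eventually, on $\mathcal N$, we have $h=1$ and $f'(x)/z_1$ lies in a fixed interval $[k_-,k_+]\subset(1/2,1)$.

For $j=1,2$ and $y=x/\sqrt n$,

$$S\varphi(x)\Big(\frac{r(x)}B\Big)^j=\exp\Big\{n\Big[j\phi(y)-\frac{y^2}2-j\phi(\rho)+\frac{\rho^2}2+o(1)\Big]\Big\},$$

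with $o(1)$ independent of $y$. Use $j=2$ on $|y|\le\rho$ and $j=1$ on $|y|>\rho$. By (16) and the strong concavity of $\phi(y)-y^2/2$,

$$S\,\mathrm E\big[\min(U_1^2,|U_1|);\ \theta_1\notin\mathcal N\big]\to0 .$$

On $\mathcal N$, substitute $x=z_1+v/z_1$. Then $r(x)/B\to e^{k_*v}$. This ratio is at most $e^{k_-v}$ for $v<0$ and at most $e^{k_+v}$ for $v>0$. By (15) and dominated convergence,

$$S\,\mathrm E\psi(U_1)\to\int_0^\infty\psi\,d\nu,\qquad \nu(u,\infty)=u^{-1/k_*},$$

for every continuous $\psi$ with $|\psi(u)|=O(\min(u^2,|u|))$.

Taking $\psi(u)=e^{isu+is'u^2}-1-isu$ shows that $(\sum_sU_s,\sum_sU_s^2)\Rightarrow(R,Q)$. Here $R$ is the compensated sum of the points of a Poisson process with intensity $\nu$, and $Q\in(0,\infty)$ is the sum of their squares.

Taking $\psi(u)=\min(u^2,|u|)$ and splitting the ratios at $B$ shows that $\sum_sr_s=S+O_p(B)$. Hence $\hat I\to1/2$, and $|h(\theta_s)-\hat I|\to1/2$ uniformly in $s$. It follows that

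$$\sqrt{\mathrm{ESS}}\cdot\mathrm{MCSE}\to\frac12,\qquad \frac{\hat I-I}{\mathrm{MCSE}}\Rightarrow T=\frac R{\sqrt Q}.$$

### D.3 The Left Tail Is Heavier Than Normal

For $s,\gamma>0$, the exponential formula for Poisson processes and the scaling of $\nu$ give

$$\mathrm E\,e^{-sR-\gamma s^2Q/2}=\exp(C_\gamma s^{1/k_*}),\qquad C_\gamma=\int_0^\infty\big(e^{-u-\gamma u^2/2}-1+u\big)\,\nu(du).$$

We have $e^{-u-u^2/2}>1-u$ for every $u>0$, so $C_1>0$. By dominated convergence, $C_\gamma>0$ for some $\gamma>1$.

For every $s>0$, $-sR-\gamma s^2Q/2\le T_-^2/(2\gamma)$, where $T_-=\max(-T,0)$. Letting $s\to\infty$ gives $\mathrm E\exp(T_-^2/(2\gamma))=\infty$. Since $\gamma>1$, this would be impossible if $\Pr(T<-z)=O(\bar\Phi(z))$. This proves (6). ∎
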